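# SELF-LEARNING OF THE "ACCELERATED PERCEPTRON" WITHOUT A GOOD INITIAL DECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-learning of the accelerated perceptron of Zuev and Ivanov is studied for a committee of $n$ independent classifiers with class-independent accuracies $p_i$. It is assumed only that $B^2=\sum(2p_i-1)^2$ exceeds an absolute constant. Started from zero or unit weights, the algorithm then reaches, with probability at least $1-n^{-10}$ and up to interchange of the two classes, decision functions with error at most $2e^{-B^2/2}$. A bound for the learning time is given. For $\ln n\le B^2\le\sqrt{n/\ln n}$ it is within a factor $O(\ln^2n)$ of what any self-learning procedure needs in the worst case. If $p_i\ge\frac12+\alpha$ and $n\alpha^3$ exceeds an absolute constant, the known estimate $4\sqrt n\exp(-2n\alpha^4)$ for stable functions in the positive orthant is improved to $4\sqrt n\exp(-2n\alpha^2)$.

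## 1. Introduction

Weighted voting is a standard way of combining unreliable decisions. An object belongs to one of two equally probable classes, $z=\pm1$, and $n$ classifiers report the vector $Y=(y_1,\dots,y_n)\in\{-1,1\}^n$. Given $z$, the votes are independent, and $\Pr\{y_i=z\}=p_i$ for either class. We allow any $p_i\in[0,1]$. Put
$$\beta_i=2p_i-1,\qquad \beta=(\beta_1,\dots,\beta_n),\qquad B=|\beta|,$$
where $|\cdot|$ is the Euclidean norm. The vector $\beta$ is the *barycentric* vector, denoted $W^\beta$ in [11].

A weight vector $W$ defines the decision $\mathrm{sgn}(W,Y)$. Ties are decided by a fair coin, so under expectations $\mathrm{sgn}\,0=0$. Let $\varepsilon(W)$ be the probability of error. Hoeffding's inequality gives
$$\varepsilon(W)\le\exp\Big(-\frac{(W,\beta)^2}{2|W|^2}\Big)\quad\text{if }(W,\beta)>0.\tag{1}$$
In particular, the barycentric rule errs with probability at most $e^{-B^2/2}$.

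The self-learning *accelerated perceptron* [11, 12, 13] knows neither the $p_i$ nor the classes. It receives independent vectors $Y_0,Y_1,\dots$ and puts
$$W_{k+1}=W_k+\hat z_kY_k,$$
where $\hat z_k=\pm1$ is its own decision on $Y_k$, made with the weights $W_k$. We ask when this process comes close to the barycentric rule.

**Definition 1** [11]. *The moment of a function $f$ is the vector $\mathbb E f(Y)Y$. A Boolean function $f$ with moment $M$ is stable if $f(Y)=\mathrm{sgn}(M,Y)$.*

We write the moment of $\mathrm{sgn}(W,Y)$ as
$$M(W)=\theta(W)\beta+E(W),\qquad \theta(W)=1-2\varepsilon(W).$$
Thus $E(W)$ measures the deviation of the moment from a multiple of the barycentric vector.

## 2. Drawbacks of the known guarantees

Zuev [11] (see also [12, 13]) states three results on self-learning. The decision functions stabilize almost surely at a stable function. If all $p_i\ge\frac12+\alpha$, every stable function in the positive orthant satisfies
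$$|E|<4\sqrt n\exp(-2n\alpha^4).\tag{2}$$
The third result concerns confinement of the weights to the positive orthant when $W_0$ lies there and is long enough. These guarantees have four limitations:

1. every classifier must be better than guessing by a common margin;
2. since $|E|\le1$ always, (2) is informative only for $n\alpha^4>\frac14\ln(16n)$, although the barycentric rule is reliable as soon as $n\alpha^2$ is large;
3. a long initial vector in the positive orthant is required;
4. no learning time is given.

Later work treats related procedures. Li and Yu [7] study a batch iteration of weighted voting and prove a guarantee for its one-step version. Bonald and Combes [1] estimate the $p_i$ consistently from pairwise correlations, using memory of order $n^2$. This gives access to the optimal logarithmic weights, which the perceptron does not aim at. Frei et al. [4] prove convergence of self-training for mixtures with rotationally symmetric noise, starting from a rule of small error. Convergence from a poor start is known for 2-means and EM on Gaussian mixtures [2, 10]. The votes considered here are discrete, and this produces bad stable functions even inside the positive orthant (Theorem 4).

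Our aim is to remove the four limitations without changing the algorithm.

## 3. Self-learning in committee decision

The letters $C,c$ denote positive absolute constants which may change from line to line. The absolute constants $H\ge2$ and $B_0$ are fixed in the proofs, $B_0$ last. They are not computed, and Theorems 1–3 claim nothing for $B<B_0$. Let
$$\mathcal K=\{W\ne0:\ (W,\beta)\ge H\|W\|_\infty\},\qquad \omega=\min(B^2,\ln n).$$
Since $n\ge B^2$, a large $B_0$ makes both $n$ and $\omega$ large. We use this without further comment.

**Definition 2.** *A vector $W$ is near-barycentric if $\varepsilon(W)\le2e^{-B^2/2}$ and $|E(W)|\le4Be^{-B^2/2}$.*

The main result is the following.

**Theorem 1.** *Let $B\ge B_0$ and $\|W_0\|_\infty\le1$, for example $W_0=0$ or $W_0=(1,\dots,1)$. Put*
$$k_*=\Big(\frac{n\omega^2}{B^4}+\ln^3n\Big)n^{C/\omega}.$$
*With probability at least $1-n^{-10}$ there is a sign $s=\pm1$ such that:*

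1. *$\varepsilon(sW_k)\le\exp(-c\min(B^2,\,kB^4/n))$ for all $k\ge k_*$;*
2. *$sW_k$ is near-barycentric for all sufficiently large $k$, and $\limsup_k|sW_k/k-\beta|\le8Be^{-B^2/2}$.*

The sign cannot be avoided in this generality, because $\beta$ and $-\beta$ give the same law of $Y$. If all $p_i\ge\frac12$, statement 2 shows that $s$ is eventually the observable sign of $\sum_iW_{k,i}|W_{k,i}|$. The sign can also be fixed by the initial vector.

**Theorem 2.** *Let $B\ge B_0$, $(W_0,\beta)\ge2H\|W_0\|_\infty$ and $\|W_0\|_\infty\ge n^2$. Then statement 2 of Theorem 1 holds with $s=1$, with probability at least $1-n^{-10}$.*

For the majority start $W_0=(t,\dots,t)$ with $t\ge n^2$, the condition on $W_0$ reads $\sum\beta_i\ge2H$. It holds automatically if all $p_i\ge\frac12$, since then $\sum\beta_i\ge B^2$.

**Theorem 3.** *If $B\ge B_0$ and the moment of a stable function lies in $\mathcal K$, then this moment is near-barycentric. If all $p_i\ge\frac12+\alpha$ and $n\alpha^3\ge C$, this applies to every stable function in the positive orthant, and*
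$$|E|\le4\sqrt n\exp(-2n\alpha^2).$$

The last theorem shows how far these statements are sharp.

**Theorem 4.**

1. *Let $n$ be odd and all $\beta_i=b$, where $0<b\le\frac12$ and $nb^4\le1$. Then the majority function is stable and has $|E|\ge ce^{-B^2/2}$.*
2. *Let all $p_i=\frac12+\alpha$, where $0<\alpha\le c$ and $n\alpha^3\le\frac1{64}$. Then some stable function in the positive orthant has $|E|\ge\frac12$ and error at least $\frac12-2\alpha$.*
3. *Let $\beta_i=\pm B/\sqrt n$ with independent fair signs, where $B\ge1$ and $k+2\le n/(4B^4)$. If any procedure builds a decision function from $k$ unlabelled objects, then its error $\varepsilon$ satisfies $\mathbb E(1-2\varepsilon)^2\le3B^2/\sqrt n$.*

## 4. The moment of a threshold function

Let $\xi=zY$ and $\eta=\xi-\beta$. The coordinates of $\eta$ are independent and centred, with variances $d_i=1-\beta_i^2$. Put $D=\mathrm{diag}(d_i)$. With $X=(W,\xi)$ we have
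$$\theta=\mathbb E\,\mathrm{sgn}X,\qquad E=\mathbb E\,\eta\,\mathrm{sgn}X.$$
The Cauchy–Schwarz inequality gives $(E,v)\le1$ for each unit vector $v$, so $|E|\le1$. We also write
$$A=(W,\beta),\quad\sigma^2=\sum d_iW_i^2,\quad u=A/\sigma,\quad\delta=\|W\|_\infty/\sigma,\quad\rho=\min(\delta,B\delta^2).$$
The standard normal distribution function and density are $\Phi$ and $\varphi$.

Gaussian approximation of moments (Chow parameters) is a known tool; see for instance [3]. We need a version whose error can be far below the Berry–Esseen order $\delta$. The proof follows Esseen's smoothing method.

**Lemma 1.** *Let $B\ge1$, $\sigma>0$, $\delta\le1$ and $T\ge1/\delta$. Suppose that*
$$\sum_jd_j\sin^2(tW_j/\sigma)\ge20\ln T\quad\text{for }1/\delta<t\le T.\tag{3}$$
*Then*
$$|\theta-(2\Phi(u)-1)|+|E-2\varphi(u)DW/\sigma|\le C(\rho+1/T).$$
*For $T=1/\delta$ condition (3) is empty and the bound is $C\delta$.*

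*Proof.* Normalize $\sigma=1$. Fix a unit vector $v$ and let $Z=(\eta,v)$. A tilde denotes replacement of $\xi$ by a Gaussian vector with mean $\beta$ and covariance $D$. Then $\mathbb E\,\mathrm{sgn}\tilde X=2\Phi(u)-1$ and $\mathbb E\tilde Z\,\mathrm{sgn}\tilde X=2\varphi(u)(DW,v)$. So it suffices to compare $\mathbb EU\,\mathrm{sgn}X$ with its Gaussian analogue for $U=1$ and $U=Z$.

Put $x_j=tW_j$ and
$$\psi_j=\cos x_j+i\beta_j\sin x_j,\qquad\tilde\psi_j=e^{i\beta_jx_j-d_jx_j^2/2},\qquad m(t)=\exp\Big(-\frac12\sum_jd_j\sin^2x_j\Big).$$
Both $|\psi_j|$ and $|\tilde\psi_j|$ are at most $\exp(-\frac12d_j\sin^2x_j)$. Hence a product of such factors, one for each index with at most two indices omitted, has modulus at most $Cm(t)$. We have $m(t)\le e^{-t^2/4}$ on $[0,1/\delta]$ and $m(t)\le T^{-10}$ on $(1/\delta,T]$. Therefore
$$\int_0^T(1+t)^4m(t)\,dt\le C.\tag{4}$$

Since $\mathbb E\eta_j^3=-2\beta_jd_j$ and $\mathbb E\eta_j^4\le4d_j$, Taylor's formula gives, for all real $x_j$,
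$$|\psi_j-\tilde\psi_j|\le Cd_j(|\beta_j||x_j|^3+x_j^4),\qquad|\sin x_j-x_j\tilde\psi_j|\le C(|\beta_j|x_j^2+|x_j|^3).$$
From $\sum d_jW_j^2=1$ and Cauchy–Schwarz we get $\sum|v_j|d_j|W_j|\le1$, and each of the sums
$$\sum d_j|\beta_j||W_j|^3,\quad\sum d_jW_j^4,\quad\sum|v_j|d_j|\beta_j|W_j^2,\quad\sum|v_j|d_j|W_j|^3$$
is at most $\rho$. Now $\mathbb Ee^{itX}=\prod\psi_j$, and
$$\mathbb EZe^{itX}=i\sum_jv_jd_j\sin x_j\prod_{l\ne j}\psi_l,\qquad\mathbb E\tilde Ze^{it\tilde X}=i\sum_jv_jd_jx_j\tilde\psi_j\prod_{l\ne j}\tilde\psi_l.$$
Replacing the factors one at a time, we obtain for both choices of $U$ and $t\ge0$
$$|\mathbb EUe^{itX}-\mathbb E\tilde Ue^{it\tilde X}|\le C\rho\,t(1+t)^4m(t).\tag{5}$$
Expanding $Z^2$ into diagonal and off-diagonal terms gives in the same way
$$|\mathbb E(1+Z^2)e^{itX}|\le C(1+t^2)m(t),\tag{6}$$
and (6) also holds for $\tilde Z,\tilde X$.

Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to 1 near 0. Put
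$$g(x)=\frac2\pi\int_0^1\chi(t)\frac{\sin tx}{t}\,dt,\qquad\Lambda(x)=\int_{-1}^1(1-|t|)^2e^{itx}dt=\frac{4(x-\sin x)}{x^3}.$$
The function $g$ is odd, and $g'$ is a Schwartz function with integral 2. Thus $|\mathrm{sgn}\,x-g(x)|\le C/(1+x^2)\le C\Lambda(x)$. By (6) and (4),
$$\mathbb E|U|\,|\mathrm{sgn}X-g(TX)|\le C\,\mathbb E(1+Z^2)\Lambda(TX)\le C/T,$$
and likewise in the Gaussian case. By (5) and (4), $|\mathbb EUg(TX)-\mathbb E\tilde Ug(T\tilde X)|\le C\rho$. ∎

The next lemma fixes $H$. It shows that for large $B$ the mean correction at a point of $\mathcal K$ lies well inside $\mathcal K$.

**Lemma 2.** *If $H$ is large enough, $B\ge4$ and $W\in\mathcal K$, then*
$$\theta\ge\tfrac14\min(1,A/|W|),\qquad\|M(W)\|_\infty\le3\theta,\qquad(M(W),\beta)\ge\tfrac12\theta B^2.$$

*Proof.* If $A\ge2\sigma$, Chebyshev's inequality gives $\theta\ge\frac12$. Then $|E|\le2\theta$, and all three claims follow.

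Otherwise $0<u<2$ and $\delta\le u/H$. Apply Lemma 1 with $T=1/\delta$. Since $2\Phi(u)-1\ge u/3$, for large $H$ we get $\theta\ge u/4\ge A/(4|W|)$. Also $\|E\|_\infty\le C\delta\le\theta$, and
$$(E,\beta)\ge2\varphi(u)\Big(u-\sum\beta_i^3W_i/\sigma\Big)-CB\delta\ge-CB^2\delta\ge-\tfrac12\theta B^2.\qquad∎$$

**Lemma 3.** *If $B\ge2$ and $|\lambda W-\beta|\le1.1$ for some $\lambda>0$, then $W$ is near-barycentric.*

*Proof.* We have $A>0$, and $A^2/|W|^2\ge B^2-1.21$ by Pythagoras. So (1) gives $\varepsilon\le2e^{-B^2/2}$.

The bound for $E$ is the usual level-one inequality. If $\varepsilon=0$, then $E=0$. Otherwise let $q=(1-\mathrm{sgn}X)/2\in[0,1]$, so that $\mathbb Eq=\varepsilon$ and $E=-2\,\mathbb Eq\eta$. For a unit vector $v$ and $t>0$, the inequalities of Jensen and Hoeffding give
$$\exp\big(t\,\mathbb E[q(\eta,v)]/\varepsilon\big)\le\varepsilon^{-1}\mathbb Ee^{t(\eta,v)}\le\varepsilon^{-1}e^{t^2/2}.$$
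Optimizing in $t$, we find $|E|\le2\varepsilon\sqrt{2\ln(1/\varepsilon)}\le4Be^{-B^2/2}$. ∎

*Proof of Theorem 3.* Let $W=M(W)\in\mathcal K$. By Lemma 2, $\theta>0$ and $A\ge\theta B^2/2$. Also $|W|\le\theta B+1$. If $\theta B\le1$, then $\theta\ge\frac14\min(1,\theta B^2/4)$, which is impossible for $B>4$. So $\theta B>1$ and $A/|W|\ge B/4$. By (1), $\theta\ge0.99$, and Lemma 3 applies with $\lambda=1/\theta$.

Now let all $p_i\ge\frac12+\alpha$, and let $f$ be stable with moment $W\ge0$. Then $f$ is monotone and odd, so $E_i=\mathrm{Cov}(f(\xi),\xi_i)\ge0$. Let $h(p)$ be the probability that $f$ is correct when all accuracies equal $p$. The Moore–Shannon inequality for monotone Boolean functions [8] states that $p(1-p)h'\ge h(1-h)$. Together with $h(\frac12)=\frac12$ it gives $h(p)\ge p$ for $p\ge\frac12$. By monotonicity $\theta\ge2\alpha$, whence
$$B^2\ge\theta B^2\ge8n\alpha^3,\qquad(W,\beta)\ge\theta B^2,\qquad\|W\|_\infty\le1.$$
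For large $n\alpha^3$ this yields $B\ge B_0$ and $W\in\mathcal K$. It remains to use $4n\alpha^2\le B^2\le n$. ∎

## 5. Staying in the cone

The correction rule can be written as $W_{k+1}=W_k+S_k\xi_k$, where $S_k=\mathrm{sgn}(W_k,\xi_k)$, or a fair sign in case of a tie. Let $\mathcal F_k$ be the history before step $k$. The conditional mean of the correction is $M(W_k)$. A subscript $k$ on $A,\sigma,\delta,\theta$ refers to $W_k$.

We use the following bound [9, Theorem 4.4.5]. An $n\times k$ matrix with independent centred entries bounded by 2 has operator norm at most $C(\sqrt n+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$. Apply it to the columns $\eta_0,\dots,\eta_{k-1}$ with $t=\sqrt{n+k}$. This bounds $|\sum_{j<k}S_j\eta_j|$ for all choices of signs at once. The vector $W_k-W_0-\sum_{j<k}S_j\eta_j$ is parallel to $\beta$. So with probability at least $1-2e^{-n}$, for all $k$,
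$$|W_k|\le|A_k|/B+|W_0|+C(\sqrt{nk}+k).\tag{7}$$
Put
$$\nu=B^2/\omega\ge1,\qquad k_0=n/\nu^2+\ln^3n+|W_0|/\nu,\qquad R_k=C_1\nu(k+k_0).$$
Since $\sqrt{nk}\le n/\nu+\nu k$, we can fix an absolute $C_1\ge1$ so that (7) implies $|W_k|\le|A_k|/B+R_k$. Note that
$$R_k\ge k+1,\qquad R_k\ge B^2\ln^2n,\qquad\frac{B^2}{R_k}=\frac{\omega}{C_1(k+k_0)}.\tag{8}$$

**Lemma 4.** *Let $B\ge B_0$. Let $\tau$ be a stopping time and $s$ an $\mathcal F_\tau$-measurable sign such that, when $\tau<\infty$,*
$$sA_\tau-H\|W_\tau\|_\infty\ge B\sqrt{R_\tau}\,\ln n.\tag{9}$$
*Outside an event of probability $n^{-11}$, the inequality $\tau<\infty$ implies statement 2 of Theorem 1 and*
$$sA_k\ge cB^2k\quad\text{for all }k\ge4(\tau+k_0)R_\tau^{C/\omega}.\tag{10}$$

*Proof.* Condition on $\mathcal F_\tau$. By symmetry take $s=1$. Define
$$g_\tau=\tfrac12B\sqrt{R_\tau}\ln n,\qquad q_k=\min(1,g_k/R_k),\qquad g_{k+1}=g_k+B^2q_k/64.$$
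Let $\omega'=\omega/(64C_1)\ge4$ and $x=1/(k+k_0)$. Then $R_{k+1}/R_k=1+x$, and $\omega'x\le1$ by (8). If $q_k<1$, then $g_{k+1}/g_k=1+\omega'x\ge(1+x)^{\omega'/2}$. If $q_k=1$, then $q_{k+1}=1$. Thus $q_k$ is nondecreasing and
$$q_k\ge\min\Big(1,\ \frac1{R_\tau}\Big(\frac{k+k_0}{\tau+k_0}\Big)^{\omega'/4}\Big).$$
Consequently $g_k\ge cB^2k$ in the range of (10).

Consider the $2n$ linear forms $L(W)=(W,\beta)\pm HW_i$, whose minimum is $A-H\|W\|_\infty$. For each of them let
$$Q_k=L(W_k)-L(W_\tau)-\sum_{\tau\le j<k}L(M(W_j)).$$
This is a martingale. Since $|S_j|=1$ and $L(\xi)$ has subgaussian norm at most $CB^2$, its increments satisfy $\mathbb E[e^{\lambda\Delta Q}\mid\mathcal F_j]\le e^{C\lambda^2B^4}$ for all real $\lambda$. The maximal inequality for the exponential supermartingale shows that
$$Q_k\ge-g_\tau-(k-\tau)B^2q_\tau/64\quad\text{for all }k\ge\tau,$$
except with probability $\exp(-cg_\tau q_\tau/B^2)\le\exp(-c\ln^2n)$. Assume this for all $2n$ forms, and assume (7). Since $q_k$ is nondecreasing, $Q_k\ge-g_k$.

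We prove by induction that $L(W_k)\ge g_k$ for all the forms. Suppose this holds for $\tau\le j<k$. Then $W_j\in\mathcal K$ and $A_j\ge g_j$, so $|W_j|/A_j\le1/B+R_j/g_j\le2/q_j$. Lemma 2 gives $\theta_j\ge q_j/8$ and
$$L(M(W_j))\ge\theta_j(B^2/2-3H)\ge B^2q_j/32=2(g_{j+1}-g_j).$$
By (9), $L(W_k)\ge2g_\tau+2(g_k-g_\tau)-g_k=g_k$. This completes the induction and proves (10).

By (10), (7) and (1), $\theta_k\ge0.99$ for all large $k$. The strong law for martingales with bounded increments gives, almost surely,
$$\frac{W_k}k=\frac1k\sum_{j<k}M(W_j)+o(1)=\bar\theta_k\beta+\bar E_k+o(1),$$
where $\liminf\bar\theta_k\ge0.99$ and $|\bar E_k|\le1$. By Lemma 3, $W_k$ is near-barycentric for large $k$. For these $k$ we have $|M(W_k)-\beta|\le8Be^{-B^2/2}$, and the same formula gives the bound for $W_k/k$. ∎

*Proof of Theorem 2.* Here $R_0\le C\sqrt n\|W_0\|_\infty$, so
$$B^2R_0\ln^2n\le Cn^{3/2}\ln^2n\,\|W_0\|_\infty\le\|W_0\|_\infty^2.$$
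Thus (9) holds with $\tau=0$ and $s=1$. ∎

## 6. Entering the cone

Let $B\ge B_0$ and $\|W_0\|_\infty\le1$. Let $\tau$ be the first time at which (9) holds for some sign. We show that random fluctuations, amplified by the drift, make $\tau$ small. The weights have to stay spread out for Lemma 1 to apply. A similar device is used for stochastic gradient descent on a single neuron in [5]. When $B$ is bounded, spreading alone does not give enough accuracy, and we also verify (3).

We have $k_0\le2(n/\nu^2+\ln^3n)$. Put $N=\lceil k_0n^{C_2/\omega}\rceil$, where the absolute constant $C_2$ is chosen below, before $B_0$. For large $B_0$ we have $N+k_0\le k_0n^{0.0005}$. Therefore $N\le n^{1.001}$, $R_N\le n^{1.01}$, and
$$N+1\le n^{0.21}\ \text{ if }B\ge n^{1/5},\qquad B\sqrt{R_N}\ln n\le n^{0.501}\ \text{ if }B<n^{1/5}.\tag{11}$$
Since $|W_{k+1}|^2=|W_k|^2+2|(W_k,\xi_k)|+n$, we always have $|W_k|^2\ge nk$. Also $\|W_k\|_\infty\le k+1$.

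Let $b(W)=\mathbb E\min(1,|(W,\xi)|/|W|)$. Call a step $k$, $1\le k\le N$, *regular* if (7) holds at $k$ and:

(a) $\|W_k-W_0-\sum_{j<k}M(W_j)\|_\infty\le\sqrt k\ln n$;

(b) $|W_k|\ge\sum_{1\le j<k}b(W_j)-\sqrt k\ln n$;

(c) if $B<n^{1/5}$ and $k>n^{0.9}$, then $\sum_id_i\sin^2(tW_{k,i})\ge n^{0.1}$ for all $t\in[n^{-0.52},2n^{-0.25}]$.

Let $\tau'$ be the first irregular step, with $\tau'=\infty$ if there is none. Put $\zeta=\min(\tau,\tau')$. These are stopping times.

**Lemma 5.** $\Pr\{\tau'\le N\}\le n^{-11}$.

*Proof.* Azuma's inequality and a union bound show that (a) and (b) hold for all $k\le N$, except with probability $Cn^3e^{-c\ln^2n}$. For (b) we use $|W_{j+1}|\ge|W_j|+|(W_j,\xi_j)|/|W_j|$.

For (c), put $m=\lfloor n^{0.24}\rfloor$ and $r=n^{0.1}$. Fix $k$, $t$ and nonrandom signs $s_{k-m},\dots,s_{k-1}$. Given $\mathcal F_{k-m}$, the vector
$$W'=W_{k-m}+\sum_{j=k-m}^{k-1}s_j\xi_j$$
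has independent coordinates. Call $i$ bad if $d_i\ge\frac12$ and $W_i'$ is within $r$ of the lattice $(\pi/t)\mathbb Z$. The value $W_i'$ ranges over an interval of length $2m$, and $\pi/t>2m+2r$. So at most one lattice point matters. By the Berry–Esseen theorem, $i$ is bad with probability at most $Cr/\sqrt m\le1/100$. Hence the probability of at least $n/2$ bad indices is at most $2^n10^{-n}$.

At most $2B^2$ indices have $d_i<\frac12$. So if fewer than $n/2$ are bad, then
$$\sum_id_i\sin^2(tW_i')\ge cnt^2r^2\ge cn^{0.16}.$$
Take a union bound over the $2^m$ choices of signs, over $k\le N$, and over $t$ in a grid of mesh $n^{-3}$. One choice of signs gives $W'=W_k$. The sum in (c) is Lipschitz in $t$ with constant $\|W_k\|_1\le n^{2.01}$, so the grid suffices. ∎

**Lemma 6.** *If $B<n^{1/5}$, $1\le k\le N$ and $k<\zeta$, then*
$$\|W_k\|_\infty\le n^{0.01}\sqrt k,\qquad\sigma_k\ge|W_k|/2,\qquad\delta_k\le2n^{-0.49}.$$

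*Proof.* The first inequality implies the others, because $\sigma_k^2\ge|W_k|^2-B^2\|W_k\|_\infty^2$ and $|W_k|^2\ge nk$. Suppose it holds for $1\le j<k$.

For these $j$ the Berry–Esseen theorem gives $\Pr\{|(W_j,\xi)|\ge\sigma_j/2\}\ge\frac12$ for a fresh $\xi$. So $b(W_j)\ge\frac18$. By (b), $|W_j|\ge j/10$ when $n\le j<k$. Hence
$$\sum_{1\le j<k}\frac1{\sigma_j}\le\min\Big(4\sqrt{k/n},\ C+\frac{CC_2\ln n}{\omega}\Big).\tag{12}$$
Lemma 1 with $T=1/\delta_j$, the inequality $j<\tau$ and (11) give
$$\|M(W_j)\|_\infty\le C\frac{|A_j|+\|W_j\|_\infty}{\sigma_j}\le C\frac{\|W_j\|_\infty+n^{0.501}}{\sigma_j}.$$
By (a) and the first bound in (12), for $1\le l\le k$,
$$\|W_l\|_\infty\le Cn^{0.001}\sqrt k+C\sum_{1\le j<l}\|W_j\|_\infty/\sigma_j.$$
By the second bound in (12), $\exp(C\sum1/\sigma_j)\le n^{0.001}$ for large $B_0$. The discrete Gronwall inequality now gives $\|W_k\|_\infty\le Cn^{0.002}\sqrt k\le n^{0.01}\sqrt k$. ∎

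We follow the projection of $W_k$ on the leading eigenvector of $\mathbb EYY^{\mathsf T}=D+\beta\beta^{\mathsf T}$. By continuity there is $\kappa\in[B^2-1,B^2]$ with $\sum\beta_i^2/(\kappa+\beta_i^2)=1$. Put $\gamma_i=\kappa\beta_i/(\kappa+\beta_i^2)$. Direct calculation gives
$$(\gamma,\beta)=\kappa,\qquad D\gamma=(1+\kappa)\gamma-\kappa\beta,\qquad|\gamma|\le B,\qquad\|\beta-\gamma\|_1\le1.\tag{13}$$
Let $a_k=(W_k,\gamma)$, so that $|a_k-A_k|\le\|W_k\|_\infty$. For $k\le N$ and $k<\zeta$, the definition of $\tau$ together with (7) and (8) gives
$$|A_k|,\ |a_k|,\ |W_k|\le CR_k.\tag{14}$$

**Lemma 7.** *There is an absolute constant $c_2\in(0,1]$, independent of $C_2$, such that for $k\le N$ and $k<\zeta$*
$$a_k\,(M(W_k),\gamma)\ge c_2B^2a_k^2/R_k-B^4/10.$$

*Proof.* We omit the index $k$. Suppose first that $W$ or $-W$ lies in $\mathcal K$; by symmetry, let it be $W$. Then $A/2\le a\le2A$. Lemma 2, (13) and (14) give
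$$(M,\gamma)\ge\theta B^2/2-3\theta\ge\theta B^2/4\ge cB^2a/R,$$
as required.

In the remaining cases $|A|\le H\|W\|_\infty$ and $|a|\le(H+1)\|W\|_\infty$. If $k=0$ or $B\ge n^{1/5}$, then $|a|\le B^2/100$, using (11) in the second case. The claim then follows from $|(M,\gamma)|\le2B^2$ and $R\ge B^2$.

Finally let $k\ge1$ and $B<n^{1/5}$. By Lemma 6, $|u|\le H\delta\le1$. For any admissible $T$, Lemma 1 and (13) give
$$(M,\gamma)=\kappa\big(2\Phi(u)-1-2u\varphi(u)\big)+2\varphi(u)(1+\kappa)\frac a\sigma+O\big(B^2(\rho+1/T)\big).$$
The first term is $O(B^2|u|^3)=O(B^2\rho)$. Since $\sigma\le CR$, we obtain
$$a\,(M,\gamma)\ge cB^2a^2/R-CB^2\|W\|_\infty(\rho+1/T).$$
It is enough to find an admissible $T$ with $\|W\|_\infty(\rho+1/T)\le1$.

If $k\le n^{0.9}$, take $T=1/\delta$. The product is then at most $n^{0.46}\cdot4n^{-0.49}$.

If $k>n^{0.9}$, take $T=n^{0.7}\ge\sqrt n\ge1/\delta$. Here $\|W\|_\infty\le n^{0.52}$ and $\sigma\ge n^{0.95}/2$. So $1/\delta<t\le T$ implies $t/\sigma\in[n^{-0.52},2n^{-0.25}]$, and (3) follows from (c). As $\rho\le B\delta^2\le4n^{-0.78}$, the product is at most $Cn^{-0.18}$. ∎

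*Proof of Theorem 1.* Put $h_k=16B^2R_k/c_2$ and $V_k=a_k^2+h_k$. Fix $k<N$ and work on $\{k<\zeta\}$, with expectations conditional on $\mathcal F_k$. The increment $\Delta=a_{k+1}-a_k$ equals $\pm(\xi_k,\gamma)$. Therefore
$$\mathbb E\Delta=(M(W_k),\gamma),\qquad0.9B^4\le\mathbb E\Delta^2\le2B^4,\qquad\mathbb E\Delta^4\le CB^8.$$
Let $r=2a_k\Delta+\Delta^2$. Then $V_{k+1}\ge V_k+r\ge h_k$, so
$$\frac1{V_{k+1}}\le\frac1{V_k+r}=\frac1{V_k}-\frac1{V_k^2}\Big(r-\frac{r^2}{V_k+r}\Big)\le\frac1{V_k}-\frac1{V_k^2}\Big(r-\frac{8a_k^2\Delta^2+2\Delta^4}{h_k}\Big).$$
By Lemma 7 and (8), the mean of the last bracket is at least
$$\frac{2c_2B^2a_k^2}{R_k}+0.7B^4-\frac{c_2B^2a_k^2}{R_k}-\frac{CB^6}{R_k}\ \ge\ \frac{c_2B^2a_k^2}{R_k}+\frac{B^4}2\ \ge\ \frac{c_2B^2}{32R_k}V_k.$$
Thus $\mathbb E[V_{k+1}^{-1}\mid\mathcal F_k]\le(1-c\omega/(k+k_0))V_k^{-1}$ on $\{k<\zeta\}$, with $c$ independent of $C_2$. Since $V_0\ge1$, iteration gives
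$$\mathbb E[V_N^{-1};\ \zeta>N]\le(1+N/k_0)^{-c\omega}\le n^{-cC_2}.$$
On $\{\zeta>N\}$ we have $V_N\le CR_N^2\le n^3$ by (14). Choose $C_2$ so that $cC_2\ge14$. Then $\Pr\{\zeta>N\}\le n^{-11}$, and Lemma 5 gives $\Pr\{\tau>N\}\le2n^{-11}$.

Now apply Lemma 4. With probability at least $1-n^{-10}$ we have $\tau\le N$, statement 2, (10), and (7) for all $k$. Since $R_\tau\le n^{1.01}$ and $n^{1/\omega}\ge e$, the range of (10) includes all $k\ge k_*$, for a suitable constant in $k_*$. For these $k$, (7) gives
$$\frac{|W_k|}{sA_k}\le\frac1B+\frac{C(1+\sqrt{n/k})}{B^2}.$$
Statement 1 follows from (1). ∎

## 7. Limits of improvement

*Proof of Theorem 4.* 1. By symmetry, the moment of the majority function is a positive multiple of $(1,\dots,1)$, so the function is stable. Each coordinate of $E$ equals
$$(1-b^2)\Pr\Big\{\sum_{j>1}\xi_j=0\Big\}=\binom{n-1}{(n-1)/2}2^{1-n}(1-b^2)^{(n+1)/2}.$$
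Hence $|E|\ge c(1-b^2)^{(n+1)/2}\ge ce^{-nb^2/2}$.

2\. Put $b=2\alpha$, so that $nb^3\le\frac18$. Let $\mathcal S$ be the set of odd Boolean functions which are symmetric in $y_2,\dots,y_n$ and differ from $y_1$ with probability at most $b^2/4$. The moment of $y_1$ is $(1,b^2,\dots,b^2)$. So every function in $\mathcal S$ has a moment $(w,x,\dots,x)$ with $w\ge1-b^2/2$ and $b^2/2\le x\le3b^2/2$. Let $W$ be such a moment of maximal length.

Let $f_\pm$ equal $\mathrm{sgn}(W,Y)$ off ties and $\pm y_1$ on ties. These functions can differ from $y_1$ only if $|\sum_{j>1}\xi_j|\ge1/(4b^2)$. Since $nb\le1/(8b^2)$, Hoeffding's inequality bounds the probability of this by
$$2\exp\Big(-\frac1{128nb^4}\Big)\le2e^{-1/(16b)}\le b^2/4$$
for small $b$. So $f_\pm\in\mathcal S$.

Their moments satisfy $(M_\pm,W)=\mathbb E|(W,Y)|\ge|W|^2$ and $|M_\pm|\le|W|$. Hence $M_+=M_-=W$. Comparing first coordinates shows that there are no ties, so $f_+$ is stable. Its error is at least $\frac12-\alpha-\alpha^2$, and $E_1=w-\theta b\ge\frac12$.

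3\. We use the standard second-moment method for mixtures of alternatives; see [6]. Let $\mathbb E_0$ refer to independent uniform vectors on $\{-1,1\}^n$, and put
$$P^\pm_\beta(Y)=\tfrac12\Big(\prod(1+\beta_iy_i)\pm\prod(1-\beta_iy_i)\Big).$$
Then $P^+_\beta$ is the density of $Y$, and a decision function $f$ has $1-2\varepsilon=\mathbb E_0f(Y)P^-_\beta(Y)$. If $f$ is built from $Y_1,\dots,Y_k$, it follows that
$$\mathbb E(1-2\varepsilon)^2=\mathbb E_0f(Y)f(Y')\Gamma\le(\mathbb E_0\Gamma^2)^{1/2},\qquad\Gamma=\mathbb E_\beta\,P^-_\beta(Y)P^-_\beta(Y')\prod_{j=1}^kP^+_\beta(Y_j).$$
Let $\beta'$ be an independent copy of $\beta$, and let $Z=\sum\mathrm{artanh}(\beta_i\beta_i')$. The means $\mathbb E_0P^+_\beta P^+_{\beta'}$ and $\mathbb E_0P^-_\beta P^-_{\beta'}$ equal $\cosh Z$ and $\sinh Z$ respectively, multiplied by $(1-B^4/n^2)^{n/2}\le1$. The even moments of $Z$ do not exceed those of a centred Gaussian variable with variance $v=2B^4/n$. Since $(k+2)v\le\frac12$,
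$$\mathbb E_0\Gamma^2\le\mathbb EZ^2e^{(k+2)Z^2/2}\le v\,(1-(k+2)v)^{-3/2}\le6B^4/n.\qquad∎$$

By Theorem 4, the constant $\frac12$ in the exponent of the bound for $|E|$ cannot be increased. The order of the condition on $n\alpha^3$ in Theorem 3 cannot be weakened. For $\ln n\le B^2\le\sqrt{n/\ln n}$ we have $k_*=O(n\ln^2n/B^4)$, while every procedure needs a number of objects of order $n/B^4$ on some committee with the same $B$.

For equal accuracies $\frac12+\alpha$ with $n^{-1/2}\ll\alpha\ll n^{-1/3}$, the positive orthant contains a stable function hardly better than guessing. Confinement to that orthant therefore cannot guarantee success. Theorem 1 shows that the accelerated perceptron started from zero nevertheless avoids such functions with high probability.
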